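# Optimal Loss-Dependent Risk Bounds for Transductive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive learning a fixed population is split at random into training and test points, and the learner competes with the hypothesis that is best on the test points. Known loss-dependent bounds peel the hypothesis class. For VC classes they pay a factor $\log(B/\mathcal L^*)$, where $B$ bounds the loss and $\mathcal L^*$ is the optimal risk. We peel an ensemble of empirical risk minimizers instead, and prove a localized convergence theorem in which the loss class is truncated at a common envelope. For every bounded loss and all training and test sizes, this gives a high-probability excess risk bound with no Bernstein condition, iterated logarithm or imbalance factor. For VC classes the logarithm becomes $\log\min\{K,B/\mathcal L^*\}$, where $K$ is at most the number of labels and is an absolute constant for scalar quasi-convex losses and for metric losses. For classes of polynomial growth and bounded $K$, the gain is polynomial. Lower bounds show that the leading terms, including the factor $\log K$, are optimal.

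## 1 Introduction

A transductive learner receives $N=m+u$ inputs, sees the labels of $m$ of them drawn without replacement, and predicts the other $u$ [Vapnik, 1998]. Its excess risk is its test error minus the smallest test error in the hypothesis class. A loss-dependent bound on this quantity improves as the optimal risk $\mathcal L^*$ decreases.

Such bounds were obtained for general bounded losses by [Zhu *et al.*, 2025]. Suppose that $\psi_m(r;\delta)$ bounds, with probability $1-\delta$, the gap between the population and training means of all excess losses $f$ with $E_Nf^2\le r$. Their main theorem states that, with probability $1-\delta$, every excess loss satisfies

$$(E_N-\hat E_m)f\le\psi_m\Big(\max\{\lambda E_Nf^2,r_0\};\ \frac{\delta}{2\log_\lambda(4B^2\lambda/r_0)}\Big).\tag{1}$$

For empirical risk minimization (ERM) over a VC class of dimension $d$, this gives the leading term $\sqrt{dB\mathcal L^*\log(B/\mathcal L^*)/m}$ and the remainder $Bd\log m/m$. Their bound on the test excess risk multiplies these by $N/u$ and adds the same expression with $m$ and $u$ exchanged.

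Later work removes some of these costs in special cases. [Yang, 2026b] removes the factors $N/u$ and $N/m$ under a Bernstein condition, but keeps the logarithm. [Mathiasen *et al.*, 2026] remove the logarithm for binary classification with i.i.d. data, where the comparator is fixed in advance.

We replace (1) by a localization theorem for ensembles, which identifies when the logarithm is necessary. Let $n=\min\{m,u\}$. Our contributions are the following.

1. We prove a localized convergence theorem for every bounded loss and every learning rule (Theorem 1). It is uniform over its localization parameters at constant cost in confidence.

2. We construct an estimator that competes, with high probability, with the best hypothesis on the test set (Theorem 2). For VC classes its excess risk is at most a constant times
$$\sqrt{\frac{B\mathcal L^*(d\Lambda+\log\frac1\delta)}{n}}+\frac{B(d\Lambda+\log\frac1\delta)}{n},\qquad \Lambda=\log\Big(e+\min\Big\{K,\frac B{\mathcal L^*},\frac nd\Big\}\Big).$$
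Here $K\in[1,\infty]$ depends only on the loss. For bounded $K$ we also improve the exponents for non-parametric classes.

3. We prove lower bounds for all learners (Theorem 5). They match the leading term in $m$, $u$, $d$, $\mathcal L^*$ and $K$, and they match both terms when $u\ge m$.

## 2 Related Work

Local Rademacher complexities [Bartlett *et al.*, 2005] were brought to transduction by [Tolstikhin *et al.*, 2014]. [Zhu *et al.*, 2025] removed the sub-root and Bernstein assumptions, using the peeling argument of [Xu and Zeevi, 2024]. Under those two assumptions, [Yang, 2026b] obtains fixed-point bounds with confidence term $\log(1/\delta)/n$. For realizable binary classification with $u\ge m$, a randomized learner attains $O(d/m)$ [Yang, 2026a], matching the lower bound of [Tolstikhin and Lopez-Paz, 2016].

The closest techniques come from i.i.d. binary classification. Bagging is optimal there in the realizable case [Larsen, 2023]. In the agnostic case proper learners must pay a logarithm [Hanneke *et al.*, 2024], and [Mathiasen *et al.*, 2026] attain the optimal rate by bounding the held-out errors of subsample minimizers on every subset of the sample. [Hanneke and Shaeiri, 2026] obtain optimal agnostic rates from bagging with a learned threshold, through a leave-one-out bound for a truncated loss. Our Lemma 7, for the binary loss and without the offset, is essentially that bound. Our passage from leave-one-out bounds to high probability adapts the forward and reverse martingales of [Aden-Ali *et al.*, 2023], as does that of [Mathiasen *et al.*, 2026].

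[Li *et al.*, 2026] give i.i.d. multiclass rates, up to logarithms, in terms of finer dimensions than ours. [Qian and Xu, 2026] and [Gao and Qian, 2026] study leave-one-out error for general losses. The role of $K$ resembles that of the dual Helly number in proper realizable learning [Bousquet *et al.*, 2020].

## 3 Preliminaries

### 3.1 Notations

The population $Z_N$ consists of $N$ points $z=(x,y)$, distinguished by their indices, with labels in a known set $\mathcal Y$. The loss $\ell(w;z)$, $w\in\mathcal W$, takes values in $[0,B]$. We write $R_S(w)$ for the mean loss on a set $S$, and assume that minima over $\mathcal W$ are attained.

The learner shuffles its training set. We may therefore take $z_1,\dots,z_N$ to be a uniformly random ordering of $Z_N$, with prefixes $S_j=\{z_1,\dots,z_j\}$. The training set is $S_m$, the test set is $Z_u=Z_N\setminus S_m$, and $R_u=R_{Z_u}$. Put

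$$\mathcal L^*=\min_wR_{Z_N}(w),\qquad \mathcal L_u^*=\min_wR_u(w),\qquad \mathcal L=\min\{\mathcal L^*,\mathcal L_u^*\}.$$

A loss with values in $[-B,B]$ is covered by subtracting $\inf_w\ell(w;z)$ and doubling $B$. Then $\mathcal L^*$ is the effective loss of [Zhu *et al.*, 2025].

A learner $\hat g$ chooses a hypothesis for each test point, possibly at random. Its test error $R_u(\hat g)$ is the mean of the resulting losses, and its excess risk is $\mathcal E_u(\hat g)=R_u(\hat g)-\mathcal L^*_u$.

Throughout, $n=\min\{m,u\}\ge4$ and $k=\lfloor n/4\rfloor$, so that $n\le7k$. The symbol $\operatorname{avg}_j$ denotes the average over $j=2k,\dots,3k-1$. The $v_i$ are independent Rademacher signs, and $a\wedge b=\min\{a,b\}$. The letters $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

### 3.2 Tools from Empirical Process Theory

Let $\mathcal N$ denote covering numbers and $P_S$ the uniform measure on $S$. Define

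$$H(\varepsilon)=\max_{\emptyset\ne S\subseteq Z_N}\log\mathcal N(\varepsilon,\ell\circ\mathcal W,L_2(P_S)),\qquad J(\varepsilon)=\int_0^\varepsilon\!\sqrt{H(s)}\,ds,\qquad D(\varepsilon)=\frac{J(\varepsilon)^2}{\varepsilon^2}.$$

Since $H$ is nonincreasing, $H\le D$. If the loss class has pseudo-dimension at most $d$, then $H(\varepsilon)\le Cd\log(eB/\varepsilon)$ for $\varepsilon\le B$ [Haussler, 1995].

**Lemma 1** (Dudley's bound, see [Wainwright, 2019])**.** *Give $\mathbb R^p$ the norm $(\frac1p\sum_ig_i^2)^{1/2}$. If every element of $G\subseteq\mathbb R^p$ has norm at most $\varepsilon$, then*
$$\mathbb E\sup_{g\in G}\sum_iv_ig_i\le C\sqrt p\int_0^\varepsilon\sqrt{\log\mathcal N(s,G)}\,ds.$$

**Lemma 2** ([Hoeffding, 1963], Theorem 4)**.** *The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.*

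We also use the fact that a binomial variable has a median between the floor and the ceiling of its mean [Kaas and Buhrman, 1980].

## 4 Upper Bounds for Trimmed Empirical Risk Minimization

We first state the localization theorem and compare it with (1). We then derive risk bounds and apply them to two families of classes. The proofs are in the Appendix.

### 4.1 Ensemble based Peeling Method

An *ensemble* is a finitely supported probability measure $Q$ on $\mathcal W$. We write $\ell(Q;z)=\mathbb E_{w\sim Q}\ell(w;z)$.

**Definition 1** (Trimmed loss)**.** *Let $q_s(Q;z)=\inf\{b\ge0:Q(\ell(w;z)\le b)\ge s\}$. For $\beta\in[0,1]$, define*
$$\ell_\beta(Q;z)=\int_0^{1-\beta}q_s(Q;z)\,ds.$$

This discards the fraction $\beta$ of the ensemble that does worst at $z$. The layer-cake formula gives

$$\ell_\beta(Q;z)=\int_0^B\big(Q(\ell(w;z)>b)-\beta\big)_+db=\max_{c\in[0,B]}\big\{\mathbb E_{w\sim Q}[\ell(w;z)\wedge c]-\beta c\big\}.\tag{2}$$

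The second equality holds because the expression in braces is the integral over $[0,c]$ of the nonincreasing function $b\mapsto Q(\ell(w;z)>b)-\beta$.

**Definition 2** (Envelope complexity)**.** *For $\eta\in[0,\frac12]$ and $\beta\in[0,1]$, define*
$$\Gamma(\eta,\beta)=\sup_{c\in[0,B]^n}\Big\{\mathbb E_v\sup_{w}\frac1n\sum_{i=1}^n(v_i-\eta)\big(\ell(w;z_i)\wedge c_i\big)-\frac{\beta}{4n}\sum_{i=1}^nc_i\Big\}.$$

This quantity depends only on the training data, and taking $c=0$ shows that it is nonnegative. The term $-\eta$ is an offset in the sense of [Liang *et al.*, 2015].

Let $\mathcal A$ be any rule that maps $k$-subsets of $Z_N$ to $\mathcal W$. For $|S|\ge k$, let $T$ be a uniform $k$-subset of $S$. Let $Q_S$ be the law of $\mathcal A(T)$, and let $\hat R(S)=\mathbb E_TR_T(\mathcal A(T))$. The training error and the trimmed test error of the rule are

$$\hat R=\operatorname{avg}_j\hat R(S_{j+1}),\qquad R_u^\beta=\operatorname{avg}_j\frac1u\sum_{z\in Z_u}\ell_\beta(Q_{S_j};z).$$

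**Theorem 1.** *Fix any rule $\mathcal A$, any $\theta>0$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $\beta\in[0,1]$ and $\eta\in[0,\frac12]$,*
$$R_u^\beta\le e^{3\theta}\Big((1+4\eta)\hat R+28\,\Gamma(\eta,\beta)+\frac{3B\log(6/\delta)}{\theta k}\Big).$$

**Remark 1.** In (1), each function in the ball $E_Nf^2\le r$ may have its own support, and the number of possible supports produces the logarithm. In Theorem 1 all losses are cut at one envelope $c$, whose size is charged. Moreover, (1) pays for uniformity over radii with a factor $\lambda$, a floor $r_0$ and a union bound over shells. Theorem 1 is uniform over a continuum of parameters at the cost of a factor two in $\delta$. Only $\theta$ is fixed in advance, and the proof of Theorem 2 tunes it at no further cost.

**Remark 2.** Theorem 1 concerns ensembles, whereas (1) concerns single hypotheses. A standard example shows that no bound of the latter kind can remove the logarithm. Let $m=u$ and split $N=2b4^b$ points, all labeled $0$, into blocks of size $b$. The hypotheses are the zero function and the block indicators, under the binary loss.

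Each block lies inside the test set with probability at least $4^{-b}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability at least $1/2$. Then some excess loss has $\hat E_mf=0$ and $E_Nf=b/N\asymp\log N/N$. Theorem 4 below gives $O(1/N)$ on this example.

### 4.2 Upper Bounds for the Trimmed Estimator

The trimmed loss uses the label to decide which hypotheses to discard. A learner has to decide without it, and the next definition measures the cost of doing so.

**Definition 3** (Trimmable loss)**.** *Let $K\in[1,\infty]$. The loss is $K$-trimmable if, for every ensemble $Q$ and input $x$, there are ensembles $(Q^{x,s})_{s\in[0,1]}$, piecewise constant in $s$, such that $\int_0^1Q^{x,s}ds=Q$ and*
$$\int_0^{1-\alpha}\ell(Q^{x,s};x,y)\,ds\le(1+\alpha)\,\ell_{\alpha/K}(Q;x,y)\qquad\text{for all }y\in\mathcal Y,\ \alpha\in[0,\tfrac12].$$

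Every loss is $\infty$-trimmable, with $Q^{x,s}=Q$, and the property is preserved when $K$ increases.

**Lemma 3.**

*(a) Suppose that for every $x$ and every finite nonempty $F\subseteq\mathcal W$ there is $F_0\subseteq F$ with $1\le|F_0|\le K$ and*
$$\max_{w\in F_0}\ell(w;x,y)=\max_{w\in F}\ell(w;x,y)\quad\text{for all }y.$$
*Then the loss is $K$-trimmable. In particular, one may take:*

- *$K=|\mathcal Y|$ for an arbitrary loss;*
- *$K$ equal to the number of possible predictions, if the loss depends on $w$ only through a prediction $h_w(x)$;*
- *$K=2$, if the loss is a quasi-convex function of a real prediction $h_w(x)$.*

*(b) If $\ell(w;x,y)=\mathsf d(h_w(x),y)$ for a metric $\mathsf d$, then the loss is $24$-trimmable.*

Thus $K=2$ for the binary, absolute, squared, hinge, logistic and pinball losses. The multiclass zero-one loss has $K\le24$ for any number of labels. The condition in (a) is unaffected by subtracting $\inf_w\ell(w;z)$.

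**Definition 4** (Trimmed estimator)**.** *Let $\mathcal A$ be ERM with any fixed tie-breaking.*

- *For $\alpha\in[0,\frac12]$, the predictor $g_\alpha$ acts at $x$ as follows. It draws $j$ uniformly from $\{2k,\dots,3k-1\}$, then $s$ uniformly from $[0,1-\alpha]$, and then $w\sim Q_{S_j}^{x,s}$. We write $R_S(g_\alpha)$ for its error on $S$, averaged over these draws.*
- *Choose $\hat\alpha$ to minimize $R_V(g_\alpha)$, where $V=S_m\setminus S_{3k}$. The estimator $\hat g$ runs $g_{\hat\alpha}$ independently at each test point.*

The estimator does not need to know $\delta$, $\mathcal L^*$ or the complexity of the class.

It remains to compare $\hat R$ with the random quantity $\mathcal L_u^*$. A Talagrand-type inequality for $\mathcal L_u^*$ involves the variance of a localized class, which would bring back the logarithm. The next lemma pays for deviations by changing the sample size instead. It is related in spirit to sprinkling, and to hypercontractivity for monotone Poisson functionals [Nourdin *et al.*, 2020].

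**Lemma 4.** *Let $F$ be a function on the subsets of a finite set $\Omega$, with $0\le F(S\cup\{z\})-F(S)\le1$ for all $S$ and $z$. Let $U_j$ denote a uniform $j$-subset of $\Omega$. Let $\theta>0$, $p\le|\Omega|$ and $0\le q\le e^{-\theta}$, and let $M\sim\mathrm{Bin}(p,q)$ be independent of these subsets. Then*
$$\mathbb Ee^{\theta F(U_M)}\le e^{\theta\mathbb EF(U_p)},\qquad \mathbb Ee^{-\theta F(U_p)}\le e^{-\theta\mathbb EF(U_M)}.$$

Our surrogate function is
$$\Psi_K(r)=\inf_{0<\eta\le1/2}\{\eta r+\Gamma(\eta,\eta/K)\}.$$
It is nondecreasing in both $r$ and $K$.

**Theorem 2.** *Let the loss be $K$-trimmable, where $1\le K\le\infty$. Let $\delta\in(0,1)$ and $t=\log(20/\delta)$. With probability at least $1-\delta$,*
$$\mathcal E_u(\hat g)\le R_u(\hat g)-\mathcal L\le C\Big(\Psi_K(\mathcal L)+\sqrt{\frac{B\mathcal Lt}{n}}+\frac{Bt}n\Big).$$

To apply the theorem, we bound $\Gamma$ by entropy.

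**Lemma 5.** *Let $0<\eta\le\frac12$ and $b_i=2^{-i}B$. For every $K\le\infty$ and $\varepsilon>0$,*
$$\Gamma(\eta,\eta/K)\le\frac{CBD(\varepsilon)}{\eta n}+\frac{2\eta\varepsilon^2}B.\tag{3}$$
*For $K<\infty$ and every $h\ge0$,*
$$\Gamma(\eta,\eta/K)\le\frac C{\eta n}\sum_{i\ge0:\ b_i>h}b_i\,D\Big(\frac{b_i}{4\sqrt K}\Big)+\frac{CJ(h)}{\sqrt n}.\tag{4}$$

**Remark 3.** Let $\psi(r)=J(\sqrt r)/\sqrt n$ be Dudley's surrogate, and suppose that $r\ge\mathcal L$ and $0<\psi(Br)\le r$. Taking $\varepsilon^2=Br$ and $\eta=\psi(Br)/(2r)$ in (3) gives
$$\Psi_K(\mathcal L)\le C\psi(Br).\tag{5}$$
For this surrogate, (5) is the rate in Theorem 3 of [Zhu *et al.*, 2025]. It now holds for the test excess risk, for every bounded loss, without the factors $N/u$ and $N/m$ or the iterated logarithm. Inequality (4) has no counterpart there and yields the faster rates below.

**Theorem 3** (Non-parametric classes of polynomial growth)**.** *Suppose that $H(\varepsilon)\le A\varepsilon^{-2\rho}$ for all $\varepsilon>0$, where $0<\rho<1$. For every bounded loss, Theorem 2 holds with*
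$$\Psi_K(\mathcal L)\le C_\rho\max\Big\{\sqrt{\frac{A(B\mathcal L)^{1-\rho}}n},\ \Big(\frac{AB^{1-\rho}}n\Big)^{\frac1{1+\rho}}\Big\},$$
*where $C_\rho$ depends only on $\rho$. If $K<\infty$ and $A_K=AK^\rho$, then also*
$$\Psi_K(\mathcal L)\le C_\rho\begin{cases}\sqrt{A_KB^{1-2\rho}\mathcal L/n}+A_KB^{1-2\rho}/n,&\rho<\frac12,\\[4pt] \mathcal L^{1-\rho}\sqrt{A_K/n}+(A_K/n)^{1/(2\rho)},&\rho>\frac12.\end{cases}$$
*For $\rho=\frac12$, the first line holds with $A_K$ replaced by $A_K\log(e+Bn/A_K)$.*

**Theorem 4** (VC classes)**.** *Suppose that $H(\varepsilon)\le d\log(eB/\varepsilon)$ for $0<\varepsilon\le B$, where $d\ge1$. Put $\Lambda(r)=\log(e+\min\{K,B/r,n/d\})$, with $B/0=\infty$. On the event of Theorem 2, for every $r\ge\mathcal L$,*
$$\mathcal E_u(\hat g)\le C\Big(\sqrt{\frac{Br\,(d\Lambda(r)+t)}n}+\frac{B(d\Lambda(r)+t)}n\Big).$$
*In particular, one may take $r=\mathcal L^*$ or $r=\mathcal L_u^*$.*

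**Remark 4.** The table compares the rates at fixed confidence, for $m=u=n$ and for $A$, $B$ and $K$ of constant order.

| Class | [Zhu *et al.*, 2025] | Theorems 3 and 4 |
|---|---|---|
| VC | $\sqrt{d\mathcal L^*\log(1/\mathcal L^*)/n}+d\log n/n$ | $\sqrt{d\mathcal L^*/n}+d/n$ |
| $\rho<\frac12$ | $\sqrt{(\mathcal L^*)^{1-\rho}/n}+n^{-1/(1+\rho)}$ | $\sqrt{\mathcal L^*/n}+n^{-1}$ |
| $\rho>\frac12$ | $\sqrt{(\mathcal L^*)^{1-\rho}/n}+n^{-1/(1+\rho)}$ | $(\mathcal L^*)^{1-\rho}/\sqrt n+n^{-1/(2\rho)}$ |

That paper leaves the metric in its entropy conditions unspecified. We require the conditions in $L_2(P_S)$ for all subsets $S$, as follows from a uniform or sup-norm entropy bound.

**Remark 5.** For the binary loss, the in-expectation version of Theorem 4 follows from the leave-one-out bound of [Mathiasen *et al.*, 2026]. Their high-probability bound has a fixed comparator, while ours has the test-optimal one and covers all bounded losses. Compared with [Yang, 2026b], we need no Bernstein condition, and we remove the factor $\log(em/d)$ from the realizable binary bound.

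## 5 Lower Bounds for Transductive Learners

The following bounds hold for all learners, including randomized ones that use the test inputs.

**Theorem 5.** *Let $d\ge1$ and $K\ge2$ be integers. In each case below there is a $K$-trimmable loss with values in $\{0,B\}$, whose loss class has VC dimension at most $d$, with the stated property.*

*(a) If $0<r\le B/2$ and $nr\ge100Bd\Lambda(r)$, then for every learner some population has $\mathcal L^*\le r$ and*
$$\mathbb E\,\mathcal E_u\ge c_0\sqrt{Brd\Lambda(r)/n}.$$

*(b) If $u\ge m\ge4d$, then for every learner some population has $\mathcal L^*=0$ and $\mathbb E\,\mathcal E_u\ge c_0Bd\Lambda(0)/n$.*

**Remark 6.** The estimator $\hat g$ does not depend on $\delta$, so Theorem 4 integrates to a bound in expectation. Hence, in the worst case over $K$-trimmable losses and loss classes of pseudo-dimension at most $d$, the minimax expected excess risk under $\mathcal L^*\le r$ is
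$$\Theta\Big(\sqrt{Brd\Lambda(r)/n}+Bd\Lambda(r)/n\Big).$$
This holds for all $r\le B/2$ when $u\ge m\ge4d$, and for all $m$ and $u$ in the range of (a). In that range, the factor $\log(B/\mathcal L^*)$ of [Zhu *et al.*, 2025] is therefore necessary exactly when $\log K$ is at least of the same order.

**Remark 7.** The leading terms of Theorem 3 are also optimal for bounded $K\ge2$, $\rho\ne\frac12$ and $A\ge B^{2\rho}$. For $K=2$, the class constructed for (a) has $2^d$ elements. With loss values $\{0,b\}$ and $d=\lfloor Ab^{-2\rho}\rfloor$, it satisfies $H(\varepsilon)\le A\varepsilon^{-2\rho}$. Taking $b=B$ gives a lower bound of order $\sqrt{AB^{1-2\rho}r/n}$, and taking $b=2r$ gives $r^{1-\rho}\sqrt{A/n}$. Each applies once $r\le B/2$ exceeds a constant multiple of the corresponding remainder term.

## 6 Conclusion

Peeling the ensemble gives a localization theorem and a loss-dependent transductive risk bound for every bounded loss. The bound recovers the earlier entropy-based rates without imbalance factors, improves them when $K$ is bounded, and has the optimal dependence on $K$ for VC classes. The estimator is randomized and improper, and we make no claim about its running time. We have not addressed variance-dependent rates, or the exact minimax rate when $u<m$ and $\mathcal L^*$ is below the range of Theorem 5(a).

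## Appendix

### A Proof of Theorem 1

By scaling, assume $B=1$. Fix $\theta,t>0$ and put $\tau=t/(\theta k)$. Write $X\preceq Y$ if $\mathbb Ee^{\theta k(X-Y)}\le1$, in the style of [Grünwald and Mehta, 2020]. By convexity, this relation is preserved under averaging. For a random variable $\xi\in[0,1]$, convexity also gives

$$\mathbb Ee^{\theta\xi}\le e^{(e^\theta-1)\mathbb E\xi}\le e^{\theta e^\theta\mathbb E\xi},\qquad \mathbb Ee^{-\theta\xi}\le e^{-(1-e^{-\theta})\mathbb E\xi}\le e^{-\theta e^{-\theta}\mathbb E\xi}.\tag{6}$$

It follows that $X\preceq e^\theta\bar X$ and $e^{-\theta}\bar X\preceq X$ in two situations.

**(i)** $X$ is the mean of $k$ adapted $[0,1]$-valued variables, and $\bar X$ is the mean of their conditional expectations given the past. To see this, apply (6) successively.

**(ii)** Conditionally on some information, $X$ is the mean of a fixed $[0,1]$-valued function over a uniform subset of a fixed set, and $\bar X$ is its mean over the whole set. The subset has a fixed size, at least $k$. To see this, write $X$ as an average of means over $k$-subsets, and apply Lemma 2 and (6).

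**Lemma 6.** *Let $X_s$ and $Y_s$ be bounded and jointly measurable, with $X_s\preceq Y_s$ for each $s\in[0,1]$. With probability at least $1-2e^{-t}$,*
$$\int_0^aX_s\,ds\le\int_0^aY_s\,ds+\tau\qquad\text{for all }a\in[0,1].$$

*Proof.* For every $a$, the difference of the integrals is at most $W=\int_0^1(X_s-Y_s)_+ds$. By Jensen's inequality,
$$\mathbb Ee^{\theta kW}\le\int_0^1\mathbb E\big[1+e^{\theta k(X_s-Y_s)}\big]ds\le2.$$
Markov's inequality finishes the proof. ∎

**Lemma 7.** *For every $S\subseteq S_n$ with $|S|\ge2k$, and all $\beta\in[0,1]$ and $\eta\in[0,\frac12]$,*
$$\frac1{|S|}\sum_{z\in S}\ell_\beta(Q_{S\setminus\{z\}};z)\le(1+4\eta)\hat R(S)+28\,\Gamma(\eta,\beta).$$

*Proof.* Call the left side $L_S$. For $z\in S$, let $c(z)$ attain the maximum in (2) for the ensemble $Q_{S\setminus\{z\}}$. Put $f_w(z)=\ell(w;z)\wedge c(z)$. Given $S$, these functions are fixed.

Draw $a_1,\dots,a_k,a_1',\dots,a_k'$ from $S$ without replacement, and let $T=\{a_1,\dots,a_k\}$. Given $a_i'$, the set $T$ is a uniform $k$-subset of $S\setminus\{a_i'\}$. Hence
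$$kL_S=\mathbb E\sum_if_{\mathcal A(T)}(a_i')-\beta\,\mathbb E\sum_ic(a_i),\qquad k\hat R(S)\ge\mathbb E\sum_if_{\mathcal A(T)}(a_i).$$
Since $1-\eta\ge\frac12$,
$$k\big[(1-\eta)L_S-(1+\eta)\hat R(S)\big]\le\mathbb E\sup_w\sum_i\big[(1-\eta)f_w(a_i')-(1+\eta)f_w(a_i)\big]-\frac\beta2\,\mathbb E\sum_ic(a_i).$$
Exchanging $a_i$ and $a_i'$ whenever $v_i=-1$ preserves the joint law. The expected supremum therefore equals
$$\mathbb E\sup_w\sum_i\big[(v_i-\eta)f_w(a_i')+(-v_i-\eta)f_w(a_i)\big]\le2\,\mathbb E\sup_w\sum_i(v_i-\eta)f_w(a_i).$$

For each fixed $T$, use in Definition 2 the envelope that equals $c$ on $T$ and zero elsewhere. This gives
$$(1-\eta)L_S\le(1+\eta)\hat R(S)+\frac{2n}k\Gamma(\eta,\beta).$$
Finally, use $n\le7k$ and $(1+\eta)/(1-\eta)\le1+4\eta$. ∎

*Proof of Theorem 1.* For $s\in[0,1]$, let $f_{j,s}(z)=q_s(Q_{S_j};z)\in[0,1]$, and define

$$X_s^1=\operatorname{avg}_j\frac1u\sum_{z\in Z_u}f_{j,s}(z),\qquad X_s^2=\operatorname{avg}_j\frac1{N-j}\sum_{z\notin S_j}f_{j,s}(z),$$
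$$X_s^3=\operatorname{avg}_jf_{j,s}(z_{j+1}),\qquad X_s^4=\operatorname{avg}_j\frac1{j+1}\sum_{z\in S_{j+1}}q_s(Q_{S_{j+1}\setminus\{z\}};z).$$

We compare these in three steps.

- Given $z_1,\dots,z_j$, the test set is a uniform $u$-subset of $Z_N\setminus S_j$. By (ii) and averaging over $j$, we have $X^1_s\preceq e^\theta X^2_s$.
- Given $z_1,\dots,z_j$, the point $z_{j+1}$ is uniform on $Z_N\setminus S_j$. By (i), $e^{-\theta}X_s^2\preceq X_s^3$.
- Reveal the ordering backwards. Given $z_{j+2},\dots,z_N$, the set $S_{j+1}$ is known and $z_{j+1}$ is uniform on it. Revealing $z_{j+1}$ determines $S_j$, and hence $f_{j,s}(z_{j+1})$. By (i), $X_s^3\preceq e^\theta X^4_s$.

Apply Lemma 6 three times. With probability at least $1-6e^{-t}$, for all $\beta$,
$$R_u^\beta=\int_0^{1-\beta}X_s^1\,ds\le e^{3\theta}\Big(\int_0^{1-\beta}X_s^4\,ds+3\tau\Big).$$
Lemma 7, applied to each $S_{j+1}$, bounds the last integral by $(1+4\eta)\hat R+28\Gamma(\eta,\beta)$ for all $\eta$. Take $t=\log(6/\delta)$. ∎

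### B Proof of Lemma 3

**(a)** We use a weighted form of convex hull peeling (see [Barnett, 1976]). Start from the measure $\nu_0=Q$. Let $F$ be the current support, and remove mass at rate $1/|F_0|$ from each member of $F_0$. When some mass reaches zero, recompute $F$ and $F_0$. There are finitely many phases, and the measure $\nu_\alpha$ remaining at time $\alpha$ has mass $1-\alpha$.

Let $Q^{x,1-\alpha}$ be uniform on the set $F_0$ in use at time $\alpha<1$, and let $Q^{x,0}$ be arbitrary. Then $\int_0^{1-\alpha}Q^{x,s}ds=\nu_\alpha$.

Fix $y$ and $b$, and let $G=\{w:\ell(w;x,y)>b\}$. As long as $\nu_\alpha(G)>0$, the set $F_0$ meets $G$, so $\nu_\alpha(G)$ decreases at rate at least $1/K$. Therefore $\nu_\alpha(G)\le(Q(G)-\alpha/K)_+$. Integrating over $b$ and using (2) proves the claim.

In the three examples, let $F_0$ consist respectively of one maximizer for each label, one hypothesis for each prediction, and two hypotheses with the smallest and largest predictions.

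**(b)** Identify hypotheses with their predictions $a$ at $x$. For a point $y$ of the metric space, let $\varrho(y)$ be the least radius of a closed ball around $y$ with $Q$-mass greater than $\frac12$. Let $a^*$ minimize $\varrho$ over the support. List the support as $(a_s)_{s\in[0,1]}$ in order of increasing distance from $a^*$, giving each hypothesis an interval whose length is its mass. Let $Q^{x,s}$ be the point mass at $a_s$.

Fix $y$, put $\beta=\alpha/24$, and abbreviate $\ell_\beta=\ell_\beta(Q;x,y)$. Some support point lies within $\varrho(y)$ of $y$, so $\varrho(a^*)\le2\varrho(y)$. Two balls of mass greater than $\frac12$ intersect, so $\mathsf d(a^*,y)\le3\varrho(y)$. Also $q_s(Q;x,y)\ge\varrho(y)$ for $s>\frac12$, so $\ell_\beta\ge\varrho(y)/4$. Hence $\mathsf d(a^*,y)\le12\ell_\beta$.

Let $I=[0,1-\beta]$. Let $I'\subseteq[0,1]$ be a set of the same measure on which $\mathsf d(a_s,y)$ is smallest, so that $\int_{I'}\mathsf d(a_s,y)\,ds=\ell_\beta$. For $s\in I\setminus I'$ and $s'\in I'\setminus I$ we have $\mathsf d(a_s,a^*)\le\mathsf d(a_{s'},a^*)$, and therefore
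$$\mathsf d(a_s,y)\le\mathsf d(a_{s'},y)+2\mathsf d(a^*,y).$$
The two set differences have equal measure, at most $\beta$. Thus
$$\int_0^{1-\alpha}\mathsf d(a_s,y)\,ds\le\int_I\mathsf d(a_s,y)\,ds\le(1+24\beta)\ell_\beta=(1+\alpha)\ell_{\alpha/24}.\qquad∎$$

### C Proofs of Lemma 4 and Theorem 2

*Proof of Lemma 4.* Let $\phi_j=\mathbb EF(U_j)$. For $j<|\Omega|$, let $\phi_j(z)$ be the mean of $F$ over the $(j+1)$-sets that contain $z$. For uniform $z$ we have $\mathbb E_z\phi_j(z)=\phi_{j+1}$.

We claim that $\Delta_j(z)=\phi_j(z)-\phi_j$ lies in $[0,1]$. Add one element to $U_j$: add $z$ if it is absent, and otherwise add a uniform element of the complement. By symmetry, the result is a uniform $(j+1)$-set containing $z$. The claim now follows from the assumption on $F$.

We use induction on $p$, over all $\Omega$ and $F$. The case $p=0$ is trivial. Write $M=M'+\xi$, with independent $M'\sim\mathrm{Bin}(p-1,q)$ and $\xi\sim\mathrm{Bernoulli}(q)$. The induction hypothesis applies both to $F$ and to $F(\cdot\cup\{z\})$ on $\Omega\setminus\{z\}$.

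If $\xi=1$, generate $U_M$ as a uniform point $z$ together with a uniform $M'$-subset of $\Omega\setminus\{z\}$. The induction hypothesis, (6) and $qe^\theta\le1$ give
$$\mathbb Ee^{\theta F(U_M)}\le e^{\theta\phi_{p-1}}\,\mathbb E_{\xi,z}e^{\theta\xi\Delta_{p-1}(z)}\le e^{\theta\phi_{p-1}+\theta e^\theta q(\phi_p-\phi_{p-1})}\le e^{\theta\phi_p}.$$

For the second inequality, generate $U_p$ as a uniform point $z$ together with $p-1$ further points. Put $\Delta(z)=\mathbb E_{M'}\Delta_{M'}(z)\in[0,1]$. The induction hypothesis and (6) give
$$\mathbb Ee^{-\theta F(U_p)}\le e^{-\theta\mathbb E\phi_{M'}}\,\mathbb E_ze^{-\theta\Delta(z)}\le e^{-\theta(\mathbb E\phi_{M'}+q\mathbb E_z\Delta(z))}=e^{-\theta\mathbb E\phi_M}.\qquad∎$$

*Proof of Theorem 2.* Assume $B=1$. The function $F(S)=\min_w\sum_{z\in S}\ell(w;z)$ satisfies the assumption of Lemma 4. Let $\mu_j=\mathbb EF(U_j)/j$ for $j\ge1$. Evaluating a minimizer for $U_{j+1}$ on a uniform $j$-subset of it shows that $\mu_j\le\mu_{j+1}$. Put $\mu=\mu_{2k}$, so that $\mu\le\mu_N=\mathcal L^*$.

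Choose the deterministic value $\theta=\min\{\frac1{10},\sqrt{t/(k\mu)}\}$, and let $\tau=t/(\theta k)$. Then
$$\theta\mu\le\tau\le\sqrt{\mu t/k}+10t/k.\tag{7}$$

*Step 1: the training error.* Apply Lemma 4 with $p=\lceil ke^\theta\rceil\le2k$ and $q=k/p$. The variable $M$ has integer mean $k$, so $\mathbb P(M\ge k)\ge\frac12$. Since $F$ is monotone,
$$\mathbb Ee^{\theta F(U_k)}\le2\,\mathbb Ee^{\theta F(U_M)}\le2e^{\theta p\mu}\le3e^{\theta ke^\theta\mu}.$$
For ERM, $k\hat R$ is an average of variables that are each distributed as $F(U_k)$. By the inequalities of Jensen and Markov, with probability at least $1-3e^{-t}$,
$$\hat R\le e^\theta\mu+\tau\le\mu+3\tau.\tag{8}$$

*Step 2: the comparator.* Apply Lemma 4 with $p=u\ge4k$ and $q=e^{-\theta}\ge\frac34$. Chebyshev's inequality gives $\mathbb P(M<2k)\le\mathbb P(M<u/2)\le3/u$. Hence
$$\mathbb EF(U_M)\ge\mu\,\mathbb E[M\mathbf 1\{M\ge2k\}]\ge ue^{-\theta}\mu-\tfrac32.$$
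Since $u\mathcal L_u^*$ is distributed as $F(U_u)$, we obtain $\mathbb E\exp(\theta u(e^{-\theta}\mu-\mathcal L_u^*))\le2$. So $e^{-\theta}\mu\le\mathcal L_u^*+\tau$ with probability at least $1-2e^{-t}$.

By (7) and $\mu\le\mathcal L^*$, this gives the first inequality below. The second follows by substituting the first into (7) and using $\sqrt{2\tau t/k}\le\tau/2+t/k$:
$$\mu\le\mathcal L+2\tau,\qquad \tau\le2\sqrt{\mathcal Lt/k}+22t/k.\tag{9}$$

*Step 3: validation.* Condition on $z_1,\dots,z_{3k}$. The functions $f_s(x,y)=\operatorname{avg}_j\ell(Q_{S_j}^{x,s};x,y)$ are then fixed, and the loss of $g_\alpha$ is $(1-\alpha)^{-1}\int_0^{1-\alpha}f_s\,ds$. Each of $V$ and $Z_u$ is a uniform subset of $Z_N\setminus S_{3k}$ of size at least $k$.

Apply (ii) and Lemma 6 to both sets, in both directions. With probability at least $1-8e^{-t}$, for all $\alpha\le\frac12$,
$$R_u(g_\alpha)\le e^{2\theta}(R_V(g_\alpha)+4\tau),\qquad R_V(g_\alpha)\le e^{2\theta}(R_u(g_\alpha)+4\tau).$$
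The draws at the test points are conditionally independent. By (6), $R_u(\hat g)\le e^\theta R_u(g_{\hat\alpha})+\tau$ with probability at least $1-e^{-t}$. The choice of $\hat\alpha$ now gives
$$R_u(\hat g)\le e^{5\theta}(R_u(g_\alpha)+9\tau)\qquad\text{for all }\alpha\in[0,\tfrac12].\tag{10}$$

*Step 4: conclusion.* Apply Theorem 1 with failure probability $6e^{-t}$. The total failure probability is then at most $20e^{-t}=\delta$. For any $\eta\in(0,\frac12]$, Definition 3 gives $R_u(g_\eta)\le(1+4\eta)R_u^{\eta/K}$. Combining this with Theorem 1, (8) and (10),
$$R_u(\hat g)\le e^{8\theta}\big((1+16\eta)\mu+C\Gamma(\eta,\eta/K)+C\tau\big).$$
Using $e^{8\theta}\le1+16\theta$, $\theta\mu\le\tau$ and $\mu\le\mathcal L+2\tau$, we get
$$R_u(\hat g)\le\mathcal L+C\big(\eta\mathcal L+\Gamma(\eta,\eta/K)+\tau\big).$$
This holds for all $\eta$ on the same event. Take the infimum over $\eta$, and bound $\tau$ by (9). ∎

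### D Proofs of Lemma 5 and Theorems 3 and 4

*Proof of Lemma 5.* Fix an envelope $c$, and a set $I$ of $p$ indices on which $c\le b$. Let $G\subseteq[0,b]^I$ consist of the vectors $(\ell(w;z_l)\wedge c_l)_{l\in I}$. We first show that for every $\varepsilon>0$,
$$\mathbb E\sup_{g\in G}\sum_{l\in I}(v_l-\eta)g_l\le\frac{CbD(\varepsilon)}\eta+\frac{2\eta p\varepsilon^2}b.\tag{11}$$

Truncation is $1$-Lipschitz. So $G$ has a net of size at most $e^{H(\varepsilon)}$ in which each $g$ has a neighbor $g'$ with $\|g-g'\|_2^2\le p\varepsilon^2$, where $\|\cdot\|_2$ is the Euclidean norm. We have $\sum_lg_l\ge\|g\|_2^2/b\ge(\frac12\|g'\|_2^2-p\varepsilon^2)/b$, and hence
$$\sum_l(v_l-\eta)g_l\le\Big[\langle v,g'\rangle-\frac\eta{2b}\|g'\|_2^2\Big]+\langle v,g-g'\rangle+\frac{\eta p\varepsilon^2}b.$$
The exponential of $\eta/b$ times the bracket has mean at most one. The expected maximum of the bracket over the net is therefore at most $bH(\varepsilon)/\eta$.

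In the norm of Lemma 1, the differences $g-g'$ have norm at most $\varepsilon$, and their log covering number at scale $s\le\varepsilon$ is at most $2H(s/2)$. They contribute at most
$$C\sqrt p\,J(\varepsilon)\le\frac{\eta p\varepsilon^2}b+\frac{C^2bD(\varepsilon)}{4\eta}.$$
This proves (11). Taking all $n$ indices and $b=B$ gives (3).

For (4), split the indices into the sets $I_i=\{l:b_i/2<c_l\le b_i\}$ with $b_i>h$, and a remaining set on which $c\le h$. Bound the supremum by the sum of the suprema over these sets. On $I_i$, use (11) with $b=b_i$ and $\varepsilon=b_i/(4\sqrt K)$. Its last term is
$$\frac{\eta|I_i|b_i}{8K}\le\frac\eta{4K}\sum_{l\in I_i}c_l,$$
which is cancelled by the charge for the envelope in Definition 2. On the remaining set, drop the offset and apply Lemma 1 to get $C\sqrt n\,J(h)$. ∎

*Proof of Theorem 3.* We have $J(\varepsilon)\le C_\rho\sqrt A\,\varepsilon^{1-\rho}$ and $D(\varepsilon)\le C_\rho A\varepsilon^{-2\rho}$.

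For the first bound, let $r=\max\{\mathcal L,(AB^{1-\rho}/n)^{1/(1+\rho)}\}$. Use (3) with $\varepsilon^2=Br$ and $\eta=\frac12\sqrt{AB^{1-\rho}r^{-1-\rho}/n}\le\frac12$. This gives $\Psi_K(\mathcal L)\le C_\rho\sqrt{A(Br)^{1-\rho}/n}$, as claimed.

For $\rho<\frac12$, inequality (4) with $h=0$ gives $\Gamma(\eta,\eta/K)\le C_\rho A_KB^{1-2\rho}/(\eta n)$. Now use
$$\inf_{0<\eta\le1/2}\{\eta\mathcal L+a/\eta\}\le2\sqrt{a\mathcal L}+4a.$$

For $\rho=\frac12$, take $h=A_K/n$. The sum in (4) has at most $C\log(e+Bn/A_K)$ terms, each at most $CA_K$, and $J(h)/\sqrt n\le CA_K/n$. The same optimization applies.

For $\rho>\frac12$, take $h=\max\{\mathcal L,(A_K/n)^{1/(2\rho)}\}$ and $\eta=\frac12h^{-\rho}\sqrt{A_K/n}\le\frac12$. The sum in (4) is at most $C_\rho A_Kh^{1-2\rho}$. Both terms of (4), as well as $\eta\mathcal L$, are then at most $C_\rho h^{1-\rho}\sqrt{A_K/n}$. ∎

*Proof of Theorem 4.* By Jensen's inequality, $D(\varepsilon)\le d\log(e^2B/\varepsilon)$ for $\varepsilon\le B$. Apply (3) with $\varepsilon=B\min\{1,\sqrt{d/(\eta^2n)}\}$, and apply (4) with $h=0$. Together they give
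$$\Gamma(\eta,\eta/K)\le\frac{CBd}{\eta n}\log\big(e+\min\{K,\eta^2n/d\}\big).$$
Let $\Lambda=\Lambda(r)\ge1$ and $\eta=\min\{\frac12,\sqrt{Bd\Lambda/(nr)}\}$. Then $\min\{K,\eta^2n/d\}\le\Lambda\min\{K,B/r,n/d\}$, so the logarithm is at most $2\Lambda$. Hence
$$\Psi_K(\mathcal L)\le\Psi_K(r)\le C\big(\sqrt{Brd\Lambda/n}+Bd\Lambda/n\big),$$
and Theorem 2 applies. ∎

### E Proof of Theorem 5

We use independent blocks, as in the classical lower bounds of [Devroye and Lugosi, 1995]. Assume $B=1$.

*Construction.* Fix an integer $2\le\kappa\le K$. The inputs are $0,1,\dots,d$, the labels are $1,\dots,\kappa$, and
$$\mathcal W=\{1,\dots,\kappa\}^d,\qquad \ell(w;x,y)=\mathbf 1\{x\ge1,\ y=w_x\}.$$
The loss is $K$-trimmable by Lemma 3(a). Each loss function is supported on $d$ pairs $(x,y)$, so the VC dimension is at most $d$.

The population contains a block of $b$ copies of each input $x\ge1$, where $db\le N$. All other inputs are $0$. Choosing the rarest label in each block shows that $\mathcal L^*\le db/(\kappa N)$ for every labeling. We draw the labels at random. A lower bound on the averaged excess risk then holds for some fixed labeling.

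Let $P_0$ be uniform on the labels. For $\gamma\in(0,1]$, let $P_a$ give mass $(1-\gamma)/\kappa$ to the label $a$, and equal mass to the others. Direct calculation gives
$$\sum_y\frac{P_a(y)P_{a'}(y)}{P_0(y)}=\begin{cases}1+\gamma^2/(\kappa-1),&a=a',\\ 1-\gamma^2/(\kappa-1)^2,&a\ne a'.\end{cases}\tag{12}$$

For (a), take $\kappa=\min\{K,\lfloor1/r\rfloor\}$ and $b=\lfloor r\kappa N/d\rfloor\ge r\kappa N/(2d)$. Then $db\le N$ and $\mathcal L^*\le r$. Since $n/d\ge1/r$, we also have $\log\kappa\le\Lambda(r)\le C\log\kappa$.

*Part (a) when $u<m$.* Draw all labels independently from $P_0$. Every learner has expected loss $1/\kappa$ at each test point of a block. Suppose that a block contains $U$ test points, of which $N_a$ have label $a$. Its contribution to $u\,\mathbb E\mathcal E_u$ is $\mathbb E\Delta$, where $\Delta=U/\kappa-\min_aN_a\ge0$.

The hypergeometric variable $U$ satisfies $\operatorname{Var}U\le\mathbb EU$ and $\mathbb EU\ge r\kappa u/(2d)\ge50\kappa\log\kappa$. By Chebyshev's inequality, $U\ge\frac12\mathbb EU$ with probability at least $\frac12$. Condition on such a value of $U$, and set $\gamma^2=(\kappa-1)\log\kappa/U\le1$.

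Let $G$ be the event $\Delta\ge\gamma U/\kappa-1$. The bound on the binomial median gives $P_a^{\otimes U}(G)\ge\frac12$ for each $a$. By (12), the likelihood ratio of $\frac1\kappa\sum_aP_a^{\otimes U}$ to $P_0^{\otimes U}$ has second moment at most
$$1+\frac1\kappa e^{\gamma^2U/(\kappa-1)}=2.$$
The Cauchy–Schwarz inequality now gives $P_0^{\otimes U}(G)\ge\frac18$.

Since $\gamma U/\kappa\ge\sqrt{U\log\kappa/(2\kappa)}\ge2$, it follows that $\mathbb E\Delta\ge c_0\sqrt{ru\log\kappa/d}$. Summing over the blocks and dividing by $u$ proves this case.

*A testing bound.* For the remaining cases, suppose that
$$\frac{\gamma^2(b-1)m}{N-1}\le\frac{(\kappa-1)\log\kappa}4.\tag{13}$$
Draw $a_1,\dots,a_d$ independently and uniformly, and draw the labels of block $x$ independently from $P_{a_x}$.

Condition on a given point of block $x$ being a test point. Let $M$ be the number of training points in that block. Its conditional mean is $(b-1)m/(N-1)$. By (13) and Markov's inequality, $\gamma^2M\le\frac12(\kappa-1)\log\kappa$ with probability at least $\frac12$.

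Fix such a split, the learner's random choices, and the labels of the other blocks. Let $\hat a$ be the $x$-th coordinate of the hypothesis used at the given point. By (12) and two applications of the Cauchy–Schwarz inequality,
$$\mathbb P(\hat a=a_x)\le\frac1\kappa\sum_a\sqrt{P_0^{\otimes M}(\hat a=a)\,e^{\gamma^2M/(\kappa-1)}}\le\kappa^{-1/4}\le2^{-1/4}.$$
Any choice other than $a_x$ increases the expected loss by $\gamma/(\kappa-1)$. Comparing the learner with the hypothesis $(a_1,\dots,a_d)$ therefore gives
$$\mathbb E\,\mathcal E_u\ge\frac{c_0\,db\,\gamma}{N\kappa}.\tag{14}$$

*Part (a) when $u\ge m$.* Take $\gamma^2=d\log\kappa/(8rm)\le1$. Condition (13) holds because $(b-1)/(N-1)\le r\kappa/d$. Then (14) gives $\mathbb E\mathcal E_u\ge c_0r\gamma$, which is the claimed bound.

*Part (b).* Take
$$\kappa=\min\{K,\lfloor\sqrt{m/d}\rfloor\},\qquad\gamma=1,\qquad b=1+\Big\lfloor\frac{(\kappa-1)(N-1)\log\kappa}{4m}\Big\rfloor.$$
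Then $db\le d+N/4\le N$, and (13) holds. The label $a_x$ never occurs in block $x$, so $\mathcal L^*=0$. Finally, (14) gives $\mathbb E\mathcal E_u\ge c_0d\log\kappa/m$, and $\Lambda(0)\le C\log\kappa$. ∎

## References

[Aden-Ali *et al.*, 2023] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[Barnett, 1976] V. Barnett. The ordering of multivariate data. *Journal of the Royal Statistical Society, Series A*, 139, 1976.

[Bartlett *et al.*, 2005] P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *The Annals of Statistics*, 33, 2005.

[Bousquet *et al.*, 2020] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[Devroye and Lugosi, 1995] L. Devroye and G. Lugosi. Lower bounds in pattern recognition and learning. *Pattern Recognition*, 28, 1995.

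[Gao and Qian, 2026] P. Gao and J. Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.

[Grünwald and Mehta, 2020] P. D. Grünwald and N. A. Mehta. Fast rates for general unbounded loss functions: From ERM to generalized Bayes. *Journal of Machine Learning Research*, 21, 2020.

[Hanneke *et al.*, 2024] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *FOCS*, 2024.

[Hanneke and Shaeiri, 2026] S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[Haussler, 1995] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

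[Kaas and Buhrman, 1980] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

[Larsen, 2023] K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

[Li *et al.*, 2026] X. Li, A. Han, J. Jiang, and J. Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Mathiasen *et al.*, 2026] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[Nourdin *et al.*, 2020] I. Nourdin, G. Peccati, and X. Yang. Restricted hypercontractivity on the Poisson space. *Proceedings of the American Mathematical Society*, 148, 2020.

[Qian and Xu, 2026] J. Qian and J. Xu. Multiplicative oracle inequalities for transductive learning via level-set aggregation. arXiv:2603.02043, 2026.

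[Tolstikhin *et al.*, 2014] I. Tolstikhin, G. Blanchard, and M. Kloft. Localized complexities for transductive learning. In *COLT*, 2014.

[Tolstikhin and Lopez-Paz, 2016] I. Tolstikhin and D. Lopez-Paz. Minimax lower bounds for realizable transductive classification. arXiv:1602.03027, 2016.

[Vapnik, 1998] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[Wainwright, 2019] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[Xu and Zeevi, 2024] Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. *Mathematics of Operations Research*, 2024.

[Yang, 2026a] Y. Yang. Improved generalization bounds for transductive learning by transductive local complexity and its applications. arXiv:2309.16858, revised 2026.

[Yang, 2026b] Y. Yang. Even sharper bounds for transductive learning and its applications. arXiv:2609.28459, 2026.

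[Zhu *et al.*, 2025] B. Zhu, S. Li, and Y. Liu. Towards improved risk bounds for transductive learning. In *IJCAI*, 2025.
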